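\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Opt}{\mathrm{Opt}}
\begin{document}

\title{A Dichotomy for Valued Constraint Problems\\ on Classes of Instances Closed under Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Let $A$ be a finite set. An instance of the valued constraint satisfaction problem over $A$ is a sum of constraints with values in $\mathbb{Q}\cup\{\infty\}$, to be minimized. A \emph{cover} of an instance is obtained by repeating all its constraints equally often and then taking a lift. We prove that on every class of instances of bounded domain size and arity that is closed under covers, computing the optimal value is either polynomial-time solvable or NP-hard. No constraint language has to be fixed, and the class may tie the costs to the structure of the instance. Fix an odd prime $p>|A|$. The class is NP-hard if one of its instances has a cyclic $p$-fold lift whose optimum is less than $p$ times its own, and one algorithm solves all the remaining classes. When all costs are finite, the bounds on domain size and arity are not needed, and the algorithm is the basic linear programming relaxation. As an application we prove the conjecture of Hell and Nevisi on minimum cost homomorphisms to loopless graphs with costs that do not depend on the input vertex.
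\end{abstract}

\section{Introduction}
The valued constraint satisfaction problem ($VCSP$) asks for the minimum of a sum of local cost functions. Its complexity is usually studied by fixing the set of functions that may be used, called the language. An example is the problem $MinHom_R(\Gamma)$ of Takhanov \cite{takhanov}, with hard constraints from $\Gamma$ and unary costs from $R$. The two problems that close \cite{takhanov} were solved in \cite{uppman} and \cite{kz}, and today every finite language is known to be polynomial-time solvable or NP-hard \cite{tz,ko,kkr,bulatov,zhuk}.

Many tractable problems are not described by their language. Vertex cover is easy on bipartite graphs, although it uses the same functions there as on arbitrary graphs. Restrictions that involve both the functions and their arrangement are called \emph{hybrid}, and they have mostly been studied one at a time \cite{cz}. We classify all hybrid restrictions, of bounded domain size and arity, that satisfy one closure condition.

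\begin{definition}
An {\em instance} $I$ over a finite set $A$ consists of a finite set of variables $V$ and a finite list of constraints. A constraint $c$ has a nonempty {\em scope} $V_c\subseteq V$ and a function $\varphi_c:A^{V_c}\to\mathbb{Q}\cup\{\infty\}$, given by its table. The {\em cost} of an assignment $x:V\to A$ is $\sum_c\varphi_c(x|_{V_c})$, and $\opt(I)$ is the least cost.
\end{definition}

The arity of $c$ is $|V_c|$. A constraint with repeated variables is read as a constraint of smaller arity. We assume that every variable lies in some scope.

\begin{definition}
The {\em multiple} $kI$, for $k\ge1$, is obtained by repeating every constraint of $I$ exactly $k$ times. An {\em $N$-lift} of $I$ is given by a permutation $\rho_{c,v}$ of $[N]=\{1,\dots,N\}$ for every $c$ and $v\in V_c$. Its variables are $V\times[N]$. For every $c$ and $j\in[N]$ it has a constraint applying $\varphi_c$ to the variables $(v,\rho_{c,v}(j))$, $v\in V_c$. A {\em cover} of $I$ is a lift of a multiple of $I$.
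\end{definition}

A cover of a cover is a cover. Each of the following conditions defines a class closed under covers:
\begin{itemize}
\item all functions belong to a given language;
\item the underlying structure has a homomorphism to a given structure, finite or infinite (bipartite graphs, acyclic digraphs), or receives no homomorphism from a given family (triangle-free graphs);
\item the underlying multigraph is regular, or all in-degrees equal the corresponding out-degrees;
\item all variables carry the same unary cost, or the unary cost of a variable is proportional to its degree.
\end{itemize}
Unions and intersections of such classes are again closed under covers. Bounded degree, bounded treewidth and planarity are not preserved by covers.

We show that for every class closed under covers, with bounded domain size and arity, computing $\opt$ is polynomial-time solvable or NP-hard. What decides is whether cyclic lifts of a fixed prime order can lower the optimum per copy. The dichotomy for languages is the special case given by the first condition above, and we do not use it. A consequence is that one finite-valued instance with an integrality gap already has an NP-hard family of covers. We use a version of this fact to finish the classification of minimum cost homomorphisms with constrained costs, which Hell and Nevisi \cite{hn} conjectured and proved for trees and for graphs that are not chordal bipartite.

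The closest earlier work concerns classes closed under inverse homomorphisms. Kolmogorov, Rol\'inek and Takhanov \cite{krt} studied them through a language with one sort for each variable. Guzm\'an-Pro and Martin \cite{gm} proved a dichotomy for ordinary $CSP$s whose inputs map to a fixed finite structure. Takhanov \cite{induced} solved $CSP$ instances that are supplied with a suitable algebra for each variable. Two further difficulties arise here. First, the operations that explain tractability depend on the variable and are not given to the algorithm. Second, they need not improve any single constraint. Indeed, moving a unary term from one constraint to another changes the language but does not change the objective of any cover.

Several ingredients come from elsewhere. The connection between lifts and linear relaxations appears in \cite{rt,bb}. Proving hardness through the relation of optimal solutions follows \cite{ko}. Our algorithm combines the free structures of \cite{bbko} with singleton pruning as in \cite{clap}; for ordinary $CSP$s, Zhuk \cite{universal} has recently given explicit algorithms that also need no knowledge of the operations. The induction in Theorem \ref{symmetric} adapts the passage from cyclic to symmetric operations in \cite{ktz,kkr}.

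Section 2 lists the algebraic facts we need. Section 3 states the main theorem and proves its hardness part. The algorithm is described in Section 4 and analysed in Sections 5 and 6. Section 7 treats constrained costs, and Section 8 lists open problems.

\section{Cyclic operations and tractable constraint languages}
We call a class ${\cal K}$ of instances \emph{tractable} if some polynomial-time algorithm computes $\opt(I)$ for all $I\in{\cal K}$. The algorithm is not asked to recognize ${\cal K}$. We call ${\cal K}$ \emph{NP-hard} if an NP-complete problem has a polynomial-time many-one reduction to questions ``is $\opt(I)\le\theta$?'' with $I\in{\cal K}$ and $\theta\in\mathbb{Q}$.

\begin{definition}
An operation $f:D^m\to D$ is {\em idempotent} if $f(a,\dots,a)=a$ for all $a$. It is {\em cyclic} if $m\ge2$ and $f(a_1,\dots,a_m)=f(a_2,\dots,a_m,a_1)$ for all arguments, and {\em symmetric} if it is invariant under all permutations of its arguments. It is a {\em polymorphism} of a relation if the relation is closed under coordinatewise application of $f$.
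\end{definition}

We write $\pi_i$ for the $i$-th projection and $\sigma$ for the cyclic shift of a tuple. For a set of relations $\Delta$, the problem $CSP(\Delta)$ asks whether a conjunction of constraints from $\Delta$ is satisfiable. The main theorem relies only on the following known results.

\begin{theorem}\label{known}
Let $\Delta$ be a finite set of relations on a finite set.
\begin{itemize}
\item[(a)] If the relations of $\Delta$ have a common cyclic polymorphism, then $CSP(\Delta)$ is polynomial-time solvable {\rm\cite{bulatov,zhuk}}.
\item[(b)] Otherwise $CSP(\Delta)$ is NP-hard {\rm\cite{bjk,bk}}, even when the number of occurrences of each variable is bounded by a suitable constant {\rm\cite{jkn}}.
\item[(c)] If $f$ is an idempotent cyclic operation on a finite set $B$ and $p>|B|$ is prime, then some $p$-ary term in $f$ defines a cyclic operation on $B$ {\rm\cite{bk}}.
\end{itemize}
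\end{theorem}

\begin{lemma}\label{retract}
From a cyclic operation $f$ on a finite set $D$ one can obtain by composition a unary $e$ with $e\circ e=e$, and a cyclic $f'$ of the same arity as $f$ that takes its values in $e(D)$ and is idempotent on $e(D)$.
\end{lemma}
\begin{proof}
Put $u(a)=f(a,\dots,a)$ and choose $j\ge1$ with $u^{2j}=u^j$. Take $e=u^j$ and $f'=u^{2j-1}\circ f$. \qed
\end{proof}

The lemma applies simultaneously to finitely many operations on different sets, by using a common $j$.

\section{Cyclic lifts and the necessary condition}
Fix the set $A$ and an odd prime $p>|A|$. A $p$-lift is \emph{cyclic} if, after identifying $[p]$ with $\mathbb{Z}_p$, all its permutations are translations. Copying an assignment shows that $\opt(J)\le p\cdot\opt(I)$ for every $p$-lift $J$ of $I$.

\begin{definition}
An instance $I$ has a {\em cyclic gap} if $\opt(J)<p\cdot\opt(I)$ for some cyclic $p$-lift $J$ of $I$.
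\end{definition}

\begin{theorem}\label{main}
Fix $A$, $p$ and a bound on the arity. There is a polynomial-time computable lower bound $L(I)\le\opt(I)$ such that the following holds for every class ${\cal K}$ of instances over $A$, of arity within the bound, that is closed under covers.
\begin{itemize}
\item[(1)] If no instance of ${\cal K}$ has a cyclic gap, then $L(I)=\opt(I)$ for all $I\in{\cal K}$, so ${\cal K}$ is tractable.
\item[(2)] Otherwise ${\cal K}$ is NP-hard. In fact the lifts of a single instance of ${\cal K}$ form an NP-hard class.
\end{itemize}
\end{theorem}

Thus, if $P\ne NP$, among these classes there is a largest tractable one. It consists of the instances none of whose covers has a cyclic gap. Part (2) follows from the next theorem.

\begin{theorem}\label{hard}
If $I$ has a cyclic gap, then for some $k$ the class of lifts of $kI$ is NP-hard.
\end{theorem}
\begin{proof}
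Let $J$ be a cyclic $p$-lift with $\opt(J)<p\cdot\opt(I)$. In particular $\opt(J)$ is finite. The shift $(v,z)\mapsto(v,z+1)$ permutes the optimal assignments of $J$. It fixes none of them, since a fixed assignment is a copy of an assignment of $I$. Regard the set of optimal assignments $y$ as a relation $\varrho$ on $D=V\times A$, whose coordinate $(v,z)$ holds the element $(v,y(v,z))$.

We claim that $\varrho$ has no cyclic polymorphism. Otherwise take $e$ and $f'$ from Lemma \ref{retract}. Let $B_v$ be the image under $e$ of the projection of $\varrho$ to the coordinate $(v,z)$. It does not depend on $z$, it is closed under $f'$, and $|B_v|\le|A|<p$. By Theorem \ref{known}(c), for each $v$ some $p$-ary term in $f'$ is cyclic on $B_v$. For $p$-ary terms $t_1,t_2$, the term
\[
t_2\bigl(t_1(x),t_1(\sigma x),\dots,t_1(\sigma^{p-1}x)\bigr)
\]
is cyclic on every $B_v$ on which $t_1$ or $t_2$ is cyclic. Hence one term is cyclic on all $B_v$. Applied to the $p$ shifts of a tuple of $e(\varrho)$, it gives a tuple of $\varrho$ fixed by the shift. This contradiction proves the claim.

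By Theorem \ref{known}(b), $CSP(\{\varrho\})$ is NP-hard with boundedly many occurrences. Let $Y$ be such an instance. A variable of $Y$ that occurs in a coordinate $(v,z)$ is said to have sort $v$. If a variable has two sorts, then $Y$ is unsatisfiable, so assume that each has exactly one.

We may also assume that no constraint of $Y$ repeats a variable. To arrange this, replace every variable by $p|A|$ copies, and every constraint by all the constraints obtained by substituting pairwise distinct copies for its entries. A solution of the old instance gives one of the new instance. In a solution of the new instance, some $p$ copies of each variable agree. Their common values satisfy the old instance, because a variable occurs at most $p$ times in a constraint. The number of occurrences remains bounded. So the $m$ constraints of $Y$ can be coloured greedily with a constant number $k$ of colours in such a way that constraints of one colour share no variable.

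The occurrences of variables in $Y$ form the set $V\times\mathbb{Z}_p\times[m]$. Place one copy of $J$ on the occurrences of each constraint. This is a $pm$-lift $J_0$ of $I$. For each variable of $Y$ select one occurrence as its representative. For a colour $i$, let $\tau_i$ exchange every occurrence in a constraint of colour $i$ with the representative of its variable. Each variable has at most one such occurrence, so $\tau_i$ is a well-defined permutation, and it preserves sorts. Therefore $\tau_i(J_0)$ is a $pm$-lift of $I$, and the sum $Z$ of $\tau_1(J_0),\dots,\tau_k(J_0)$ is a $pm$-lift of $kI$.

Since $Z$ is a sum of $km$ copies of $J$, we have $\opt(Z)\le km\cdot\opt(J)$ exactly when some assignment is optimal on every copy. A solution of $Y$ yields such an assignment, by giving each occurrence the value of its variable. Conversely, every constraint of $Y$ has a copy of $J$ on the representatives of its variables, so such an assignment yields a solution of $Y$. \qed
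\end{proof}

\section{A relaxation and its computation}
Fix an instance $I$.

\begin{definition}
A {\em fractional assignment} $\mu$ with labels in a finite set $\Lambda$ consists of rational probability distributions $\mu_v$ on $\Lambda$ and $\mu_c$ on $\Lambda^{V_c}$ such that the marginal of $\mu_c$ at $v$ is $\mu_v$ whenever $v\in V_c$. Its {\em support} is the family of the supports of the $\mu_c$. If $\Lambda=A$, we put $\cost(\mu)=\sum_c\sum_t\mu_c(t)\varphi_c(t)$, where $0\cdot\infty=0$.
\end{definition}

Ordinary assignments are fractional assignments made of point masses. The minimum of $\cost(\mu)$ is the value of the \emph{basic linear programming relaxation}. For a family $g=(g_v)_{v\in V}$ of maps $g_v:\Lambda\to\Lambda'$, we write $g\mu$ for the image of $\mu$ under the relabelling that applies $g_v$ at $v$. The \emph{product} $\mu\otimes\mu'$ has labels $\Lambda\times\Lambda'$ and consists of the product distributions. All convex combinations below have rational coefficients.

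We want to exclude values that occur in no assignment of finite cost. We do not know which operation acts at which variable, so we compute with all of them at once. A \emph{term over a set} is a formal expression built from elements of the set, its \emph{leaves}, and one $p$-ary operation symbol. Two terms over $\Lambda$ are \emph{equivalent} if they have equal values for every nonempty $B\subseteq A$, every idempotent cyclic $p$-ary operation on $B$, and every map $\Lambda\to B$.

\begin{definition}
Let $E=(E_c)$ with $E_c\subseteq\Lambda^{V_c}$. A {\em term solution} in $E$ consists of terms $T_v$ over $\Lambda$ and terms $T_c$ over $E_c$ such that, for $v\in V_c$, replacing each leaf $t$ of $T_c$ by $t_v$ gives a term equivalent to $T_v$. It {\em passes through} $(v,\ell)$ if $T_v$ is equivalent to the single leaf $\ell$. A fractional assignment $\mu$ is {\em admissible} if, whenever $\mu_v(\ell)>0$, some term solution in the support of $\mu$ passes through $(v,\ell)$.
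\end{definition}

Admissibility depends only on the support.

\begin{lemma}\label{closure}
Ordinary assignments are admissible. Convex combinations, images and products of admissible fractional assignments are admissible.
\end{lemma}
\begin{proof}
For an ordinary assignment use single leaves. The support of a proper convex combination is the union of the supports. For an image, relabel the leaves, which preserves equivalence.

For a product, let $T*T'$ be obtained from $T$ by replacing each leaf $\ell$ with a copy of $T'$ in which each leaf $\ell'$ is renamed $(\ell,\ell')$. Evaluating first the copies of $T'$ and then $T$ shows that the class of $T*T'$ depends only on the classes of $T$ and $T'$. Hence term solutions through $(v,\ell)$ and $(v,\ell')$ combine under $*$ to a term solution through $(v,(\ell,\ell'))$. \qed
\end{proof}

If there is no admissible fractional assignment with labels $A$ and finite cost, put $L(I)=\infty$. Otherwise, by Lemma \ref{closure}, one of them has a support $U=(U_c)$ that contains the supports of all the others. Let $L(I)$ be the least cost of a fractional assignment supported in $U$, admissible or not. Ordinary assignments are admissible, so $L(I)\le\opt(I)$.

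\begin{lemma}\label{algorithm}
For fixed $A$, $p$ and bounded arity, $L(I)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Start with $E_c=\{t:\varphi_c(t)<\infty\}$ and apply the following rules as long as they change $E$.
\begin{itemize}
\item[(1)] Delete $t$ from $E_c$ if no fractional assignment supported in $E$ has $\mu_c(t)>0$.
\item[(2)] Delete all tuples $t$ with $t_v=a$ if no term solution in $E$ passes through $(v,a)$.
\end{itemize}
By induction, no tuple in the support of an admissible fractional assignment of finite cost is deleted. So $L(I)=\infty$ if some $E_c$ becomes empty. Otherwise the final $E$ is the support of a fractional assignment, obtained by averaging the witnesses for rule (1). It is admissible by rule (2). Thus $E=U$, and $L(I)$ is the value of a linear program.

Rule (1) is tested by linear programming. For rule (2), let $F$ be the set of equivalence classes of terms over $A$. A class is determined by a list of values of fixed finite length, so $F$ is a fixed finite set. The operation symbol induces an idempotent cyclic operation on $F$. A term solution through $(v,a)$ is a solution of a $CSP$ over $F$. Its constraint for $c$ is the closure of $E_c$ under this operation, and it has one further constraint fixing the value of $v$. All these relations are preserved by the operation, and they come from a fixed finite set because the arity is bounded. Theorem \ref{known}(a) applies. \qed
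\end{proof}

\section{Structure of instances without cyclic gaps}
Throughout this section we assume that no cover of $I$ has a cyclic gap and that $L(I)<\infty$. We first turn this assumption into operations.

\begin{lemma}\label{lift}
Let $\mu$ be a fractional assignment with labels $A^p$ such that $\sigma\mu=\mu$ and $\cost(\pi_1\mu)<\infty$. Then there is a family $f=(f_v)$ of cyclic operations $A^p\to A$ with $\cost(f\mu)\le\cost(\pi_1\mu)$.
\end{lemma}
\begin{proof}
Let $N$ be a common denominator of all probabilities in $\mu$. For each $v$ fix a list $\ell_v:[N]\to A^p$ whose entries have distribution $\mu_v$. Since the marginals agree, for each $c$ there are permutations $\rho_{c,v}$ of $[N]$ such that the tuples
\[
t_{c,j}=\bigl(\ell_v(\rho_{c,v}(j))\bigr)_{v\in V_c},\qquad j\in[N],
\]
have distribution $\mu_c$. Let $G_v$ be the group of permutations $\tau_v$ of $[N]$ such that $\ell_v(\tau_v(i))$ is a shift of $\ell_v(i)$ for every $i$. Put $G=\prod_vG_v$ and $k=|G|$.

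Define an $N$-lift $I'$ of $kI$ by giving the copy of $c$ indexed by $\tau\in G$ the permutations $\tau_v\rho_{c,v}$. Its constraints are indexed by triples $(c,\tau,j)$. For each of them and each $v\in V_c$ choose $z\in\mathbb{Z}_p$ with
\[
\sigma^z\ell_v(\tau_v\rho_{c,v}(j))=(t_{c,j})_v .
\]
The translations by these $z$ define a cyclic $p$-lift $J$ of $I'$. Give its variable $(v,i,h)$ the value $\pi_1(\sigma^h\ell_v(i))$. Then the $h$-th copy of $(c,\tau,j)$ receives the tuple $\pi_1(\sigma^ht_{c,j})$. As $\sigma\mu=\mu$, the total cost is $pkN\cost(\pi_1\mu)$. Since $I'$ has no cyclic gap, it has an assignment $x$ of cost at most $kN\cost(\pi_1\mu)$.

For each $v$ and each $\sigma$-orbit $O$ in the support of $\mu_v$, choose independently a uniformly random $i$ with $\ell_v(i)\in O$, and let $f_v$ be equal to $x(v,i)$ on $O$. On every other orbit let $f_v$ be constant. For fixed $c$ and $j$, the tuple $f(t_{c,j})$ has the same distribution as the tuple that $x$ gives to $(c,\tau,j)$ for a uniformly random $\tau\in G$. Here we use that the variables of a scope are distinct. So the expectation of $\cost(f\mu)$ is the cost of $x$ divided by $kN$, and some outcome $f$ is as required. \qed
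\end{proof}

Fix an admissible $\lambda$ with support $U$, and let $D_v$ be the support of $\lambda_v$. From now on an \emph{$m$-ary operation} is a family $f=(f_v)$ with $f_v:D_v^m\to D_v$. Composition, and properties such as being cyclic, are understood variable by variable.

Let ${\cal P}_m$ be the set of $m$-ary operations that preserve every $U_c$. Let $M_m$ be the set of fractional assignments $\mu$ with labels $A^m$ such that all $\pi_i\mu$ are supported in $U$. For $\mu\in M_m$, let $\Opt(\mu)$ be the set of those $g\in{\cal P}_m$ that minimize $\cost(g\mu)$. All these costs are finite.

\begin{definition}
${\cal C}_m$ is the set of $f\in{\cal P}_m$ such that $f(g_1,\dots,g_m)\in\Opt(\mu)$ for all $n$, all $\mu\in M_n$ and all $g_1,\dots,g_m\in\Opt(\mu)$. We put ${\cal C}=\bigcup_m{\cal C}_m$.
\end{definition}

The set ${\cal C}$ contains the projections and is closed under composition.

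\begin{lemma}\label{test}
For every $m$ there is $\mu^m\in M_m$, invariant under permutations of the $m$ coordinates, with $\Opt(\mu^m)={\cal C}_m$.
\end{lemma}
\begin{proof}
Call $\nu\in M_m$ a \emph{test} if all projections lie in $\Opt(\nu)$. For a test $\nu$ we have ${\cal C}_m\subseteq\Opt(\nu)$. Tests exist: take a cheapest member of $M_1$ and repeat each label $m$ times. Permuting the coordinates of a test gives a test.

Let $f\in{\cal P}_m\setminus{\cal C}_m$, and let $\mu,g_1,\dots,g_m$ witness this. The image of $\mu$ under $(g_1,\dots,g_m)$ is a test for which $f$ is not optimal. So there is a finite nonempty set of tests, closed under permutations of coordinates, that excludes every such $f$. Let $\mu^m$ be its average. The projections minimize all summands, so $\Opt(\mu^m)$ is the intersection of their sets of minimizers, which is ${\cal C}_m$. \qed
\end{proof}

For $g\in{\cal P}_m$ put $\delta(g)=\cost(g\mu^m)-\cost(\pi_1\mu^m)$. Then $\delta(g)\ge0$, with equality exactly when $g\in{\cal C}_m$.

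\begin{lemma}\label{cyclic}
${\cal C}_p$ contains a cyclic operation. Moreover, there is $e\in{\cal C}_1$ such that for every $v$ and every $a\in e_v(D_v)$ some ordinary assignment $x$ supported in $U$ has $x(v)=a$.
\end{lemma}
\begin{proof}
For $0<\varepsilon<1$ let $\mu=(1-\varepsilon)\mu^p+\varepsilon\lambda^{\otimes p}$. It is invariant under $\sigma$. It has the same support as $\lambda^{\otimes p}$, so it is admissible. Lemma \ref{lift} gives a cyclic $f$ with $\cost(f\mu)\le\cost(\pi_1\mu)$. Now $f\mu$ is admissible and has finite cost, so it is supported in $U$. This means that $f$, restricted to the sets $D_v$, belongs to ${\cal P}_p$. Since ${\cal P}_p$ is finite, one $f$ serves for arbitrarily small $\varepsilon$. For this $f$ we get $\delta(f)\le0$, that is, $f\in{\cal C}_p$.

Take $e,f'\in{\cal C}$ from Lemma \ref{retract}. Let $a\in e_v(D_v)$ and take a term solution in $U$ through $(v,a)$. For each variable $u$, let $x(u)$ be the value of $T_u$ under the operation $f'_u$ on $e_u(D_u)$, where the leaves are mapped by a fixed extension of $e_u$ to a map $A\to e_u(D_u)$. Equivalent terms have equal values. Hence $x(v)=a$, and $x|_{V_c}$ is obtained by evaluating $T_c$ with $f'$ on the tuples $e(t)\in U_c$. So $x|_{V_c}\in U_c$. \qed
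\end{proof}

\begin{lemma}\label{average}
Suppose that $q=p$ and $G$ is the group of cyclic shifts of $[q]$, or that $G$ is the group of all permutations of $[q]$ and ${\cal C}$ has symmetric operations of all arities up to $q$. Then for every $\mu\in M_q$ there is a $G$-invariant $s\in{\cal C}_q$ with
\[
\cost(s\mu)\le\frac1q\sum_{i=1}^q\cost(\pi_i\mu).
\]
\end{lemma}
\begin{proof}
Let $\bar\mu$ be the average of $\mu$ over $G$, and let $\nu=(1-\varepsilon)\mu^q+\varepsilon\bar\mu$. For small $\varepsilon>0$, the set $\Opt(\nu)$ consists of those $g\in{\cal C}_q$ that minimize $\cost(g\bar\mu)$ within ${\cal C}_q$. It is closed under the operations of ${\cal C}$ and under permuting arguments by $G$.

This set has a $G$-invariant member $s$. In the first case, apply a cyclic operation of ${\cal C}_p$ to the $p$ shifts of any member. In the second case, let a member $g$ be symmetric in its first $j-1$ arguments. For $i\le j$ let $g_i$ be $g$ with arguments $i$ and $j$ exchanged. Permuting the first $j$ arguments permutes $g_1,\dots,g_j$. So applying a symmetric operation of ${\cal C}_j$ to them gives a member symmetric in its first $j$ arguments. Repeat this for $j=2,\dots,q$.

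Finally, $\cost(s\mu)=\cost(s\bar\mu)\le\cost(\pi_1\bar\mu)$, and the last number is the stated average. \qed
\end{proof}

\begin{theorem}\label{symmetric}
${\cal C}$ contains symmetric operations of all arities.
\end{theorem}
\begin{proof}
We use induction on the arity $m$. The case $m=1$ is trivial, so let $m\ge2$. Let ${\cal G}^+$ be the set of $g\in{\cal P}_m$ that are symmetric in their last $m-1$ arguments, and let ${\cal G}={\cal G}^+\cap{\cal C}_m$. For $g\in{\cal G}^+$ define $\hat g_v:D_v^m\to D_v^m$ by $\hat g_v(y)_i=g_v(y_i,y_{-i})$, where $y_{-i}$ is $y$ without its $i$-th entry. These maps commute with permutations of coordinates, and so they preserve equalities between coordinates. The maps $\hat g$ with $g\in{\cal G}$ are closed under composition. It suffices to prove the following.

\smallskip\noindent
\emph{Claim. For every $v$ and $y\in D_v^m$ there is $h\in{\cal G}$ with $\hat h_v(y)_1=\hat h_v(y)_2$.}
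\smallskip

Indeed, the claim then holds for any two coordinates. Start with $g=\pi_1$. As long as some tuple $\hat g_v(y)$ is not constant, composing with a suitable $\hat h$ creates a new equality and destroys none. In the end all these tuples are constant, which means that $g$ is symmetric.

To prove the claim, fix $v$ and $y$, and omit the index $v$ from operations. Put $Z=\{\hat h(y):h\in{\cal G}\}$. For $a,b\in D_v$ let
\[
\psi(a,b)=\min\{\delta(g):g\in{\cal G}^+,\ \hat g(y)_1=a,\ \hat g(y)_2=b\},
\]
where $\min\emptyset=\infty$. The zeros of $\psi$ are the pairs $(z_1,z_2)$ with $z\in Z$, so we have to find a zero on the diagonal. The pairs on which $\psi$ is finite are closed under ${\cal C}$. Also $\psi(a,a)<\infty$ for $a\in e(D_v)$, because the assignment from Lemma \ref{cyclic}, viewed as a constant operation, belongs to ${\cal G}^+$.

Let $q$ and $G$ be as in Lemma \ref{average}, and let $w_{ij}$, for $i\in[n]$ and $j\in[q]$, be pairs on which $\psi$ is finite. Then some $G$-invariant $s\in{\cal C}_q$ satisfies
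\begin{equation}\label{ineq}
\sum_i\psi\bigl(s(w_{i1},\dots,w_{iq})\bigr)\le\frac1q\sum_{i,j}\psi(w_{ij}).
\end{equation}
To see this, choose $g_{ij}\in{\cal G}^+$ attaining $\psi(w_{ij})$. Apply Lemma \ref{average} to the average over $i$ of the images of $\mu^m$ under $(g_{i1},\dots,g_{iq})$. It gives $\sum_i\delta(s(g_{i1},\dots,g_{iq}))\le\frac1q\sum_{i,j}\delta(g_{ij})$, and each $s(g_{i1},\dots,g_{iq})$ lies in ${\cal G}^+$.

\smallskip\noindent
\emph{Case $m=2$.} Here ${\cal G}={\cal C}_2$, so $Z$ is closed under ${\cal C}$ and under exchanging the two coordinates. Choose $(a,b)\in Z$ with $\psi(a,a)$ least. This value is finite, since $e(Z)\subseteq Z$. Apply (\ref{ineq}) with $n=1$ and the cyclic group to the $p$ pairs
\[
(a,b),(b,a),\dots,(a,b),(b,a),(a,a).
\]
Their second coordinates form a shift of their first coordinates. So $s$ maps them to a pair $(a',a')$, and $\psi(a',a')\le\psi(a,a)/p$. Replacing the last pair by $(a,b)$ shows that $a'$ is the first coordinate of a member of $Z$. Minimality now gives $\psi(a,a)=0$.

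\smallskip\noindent
\emph{Case $m\ge3$.} For $z\in Z$ define the pairs $W_1(z)=(z_1,z_2)$, $W_2(z)=(z_2,z_1)$ and $W_i(z)=(z_i,z_i)$ for $3\le i\le m$. Put $\Psi(z)=\sum_{i\ge2}\psi(W_i(z))$, and recall that $\psi(W_1(z))=0$. For a symmetric $s\in{\cal C}_{m-1}$, the tuple $z^s=(s(z_{-1}),\dots,s(z_{-m}))$ lies in $Z$, and
\begin{equation}\label{pairs}
W_i(z^s)=s\bigl(W_j(z):j\ne i\bigr)\qquad\mbox{for all }i\in[m].
\end{equation}

The function $\Psi$ is finite somewhere. Take $z=e(y)\in Z$, and take a symmetric $s\in{\cal C}_{m-1}$ with values in $e(D_v)$, which we get by composing with $e$. Then $\psi$ is finite on $W_j(z)$ for $j\ne2$, and hence on $W_2(z^s)$ by (\ref{pairs}). It is finite on $W_i(z^s)$ for $i\ge3$ because the entries of $z^s$ lie in $e(D_v)$.

Now let $z$ minimize $\Psi$. By the induction hypothesis we may use (\ref{ineq}) with $q=m-1$ and the full symmetric group, on the lists $(W_j(z):j\ne i)$ for $i=2,\dots,m$. Together with (\ref{pairs}) it gives a symmetric $s$ such that
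\[
\Psi(z^s)\le\frac1{m-1}\sum_{i\ge2}\bigl(\Psi(z)-\psi(W_i(z))\bigr)=\frac{m-2}{m-1}\,\Psi(z).
\]
So $\Psi(z)=0$, and in particular $\psi(z_3,z_3)=0$. \qed
\end{proof}

\section{Proof of Theorem \ref{main}}
By Theorem \ref{hard} and Lemma \ref{algorithm}, it remains to show that $\opt(I)\le L(I)$ when no cover of $I$ has a cyclic gap. We may assume that $L(I)<\infty$, so Section 5 applies.

Let $\nu\in M_1$ have cost $L(I)$, and let $N$ be a common denominator of its probabilities. For each $c$, take a list of $N$ tuples with distribution $\nu_c$ and put it in uniformly random order. At a variable $v\in V_c$ this produces a uniformly random ordering of a list with distribution $\nu_v$, whichever $c$ is used. So we have defined some $\mu\in M_N$ with $\pi_i\mu=\nu$ for all $i$. By Theorem \ref{symmetric} and Lemma \ref{average}, there is a symmetric $s$ with $\cost(s\mu)\le L(I)$. Each $s_v$ is constant on the support of $\mu_v$. Hence $s\mu$ is an ordinary assignment, and $\opt(I)\le L(I)$. \qed

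\medskip
The theorem turns a single integrality gap into a hardness proof.

\begin{corollary}\label{gap}
Let $I$ be any instance and let $\mu$ be a fractional assignment with $\cost(\mu)<\opt(I)$. Suppose that whenever $\mu_v(a)>0$, some assignment $x$ of finite cost has $x(v)=a$. Then the class of covers of $I$ is NP-hard.
\end{corollary}
\begin{proof}
The average of $\mu$ and these assignments is admissible and has finite cost. So $\mu$ is supported in $U$, and $L(I)<\opt(I)$. Apply Theorem \ref{main} to the covers of $I$. \qed
\end{proof}

For example, on a class of weighted multigraphs closed under covers, vertex cover is NP-hard unless its linear relaxation gives the optimal value on every member. When all costs are finite, the second hypothesis of Corollary \ref{gap} always holds. The corollary concerns one instance at a time, so we obtain the following.

\begin{corollary}
Let ${\cal K}$ be a class of instances with finite costs, of arbitrary finite domain sizes and arities, that is closed under covers. Then the basic linear programming relaxation gives $\opt(I)$ for all $I\in{\cal K}$, or ${\cal K}$ is NP-hard.
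\end{corollary}

An instance over a language $\Gamma$ has an underlying relational structure, with one relation for each function of $\Gamma$. The structure of a cover maps homomorphically to that of the instance. This gives the next corollary.

\begin{corollary}
Let $\Gamma$ be a finite valued language on a finite domain, and let ${\bf B}$ be any structure, finite or infinite, of the same signature. The class of instances over $\Gamma$ whose underlying structure has a homomorphism to ${\bf B}$ is tractable or NP-hard.
\end{corollary}

These results concern the optimal value. If a tractable class is also closed under adding constraints that fix a variable, then an optimal assignment is found by fixing the variables one at a time. Some such hypothesis is needed. The satisfiable instances of $3$-colouring are closed under covers and all have optimum $0$, yet colouring them is NP-hard.

\section{Minimum cost homomorphisms with constrained costs}
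Let $H$ be a fixed graph without loops. In the problem of Hell and Nevisi \cite{hn} we are given a graph $G$ and one function $r:V(H)\to\mathbb{N}$, and we minimize $\sum_ur(x(u))$ over the homomorphisms $x:G\to H$. This is $MinHom_{\{r\}}(\{H\})$ with unit weights and with $r$ in the input. They conjectured that it has the same classification as the problem with arbitrary costs.

\begin{theorem}
For a graph $H$ without loops, the problem with constrained costs is polynomial-time solvable if every component of $H$ is a proper interval bigraph, and NP-hard otherwise.
\end{theorem}
\begin{proof}
The first part holds even for arbitrary costs \cite{ghry}. If $H$ is not bipartite, then already the existence of a homomorphism is NP-hard \cite{hell}. In the remaining case, $H$ contains as an induced subgraph an even cycle of length at least $6$, the bipartite claw, the bipartite net or the bipartite tent \cite{hh,ghry}. Hardness passes from an induced subgraph to $H$ by making the other vertices prohibitively expensive. The cycles and the claw, which is a tree, are NP-hard by \cite{hn}.

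So let $H$ be the net or the tent. One side of $H$ is $X=\{1,2,3\}$, and we put $r(1)=8$, $r(2)=3$, $r(3)=0$. The table gives the neighbourhoods of the four vertices on the other side, and the costs we choose for them.
\[
\begin{array}{l|cccc|c}
 &\multicolumn{4}{c|}{\mbox{neighbourhoods}}&\mbox{ costs }\\ \hline
\mbox{net }&\ \{1\}&\{2\}&\{1,2\}&\{1,2,3\}\ &\ 1,3,4,5\\
\mbox{tent }&\ \{1\}&\{1,2\}&\{1,3\}&\{1,2,3\}\ &\ 1,3,5,6
\end{array}
\]
For $a,b\in X$ let $g(a,b)$ be the least cost of a common neighbour. For the net and the tent, respectively,
\[
g=\begin{pmatrix}1&4&5\\4&3&5\\5&5&5\end{pmatrix},\qquad
g=\begin{pmatrix}1&3&5\\3&3&6\\5&6&5\end{pmatrix}.
\]
In both cases the diagonal is $d=(1,3,5)$, and $g(a,b)=h(a)+h(b)-\kappa_a[a=b]$. Here $h=(2,2,3)$ and $\kappa=(3,1,1)$ for the net, and $h=(1,2,4)$ and $\kappa=(1,1,3)$ for the tent.

We build an input with an integrality gap, allowing at first nonnegative rational weights on its vertices. It has six main vertices $t_1,t_2,t_3,u_1,u_2,u_3$. Every other vertex is a \emph{connector}, adjacent to one or two main vertices. When the main vertices are mapped into $X$, a connector of weight $w$ contributes at best $w\cdot d$ or $w\cdot g$ of their images. Connectors of weight $0$ make the graph connected.

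Give $t_1$ the cost $Kd$, give $t_2$ the cost $K(r+2d)$, and give $t_3$ the cost $K'r$. Let $K$ be large compared with the weights chosen below, and let $K'$ be large compared with $K$. An optimal homomorphism sends $t_3$ to $3$, the only vertex of cost $0$, and hence sends all main vertices into $X$. Since $r+2d=(10,9,10)$ on $X$, it sends $t_a$ to $a$ for each $a$.

Using the weight of $u_a$ and connectors to $t_1,t_2,t_3$, we can charge $u_a$ any nonnegative combination of $r|_X$ and the rows of $g$. Up to an additive constant, every function $f:X\to\mathbb{Q}$ is such a combination. Indeed, represent $f$ by $(f(2)-f(1),f(3)-f(2))$. Then $r|_X$ and two rows of $g$ span the plane and have a positive linear dependence, namely
\[
7(-5,-3)+13(3,1)+4(-1,2)=0,\qquad 3(-5,-3)+8(0,3)+15(1,-1)=0
\]
for the net and the tent, respectively.

For each $a$, with $\{b,c\}=X\setminus\{a\}$, join $u_b$ and $u_c$ by a connector of weight $1/\kappa_a$. Choose the unary costs so that they cancel all the terms $h$ and charge $7$ whenever $u_a$ is sent to $a$. Ignore additive constants. The three connectors together gain at most $7$, so an assignment that pays a charge has cost at least $0$. If no charge is paid, then $u_b$ and $u_c$ can agree only on the value $a$, which gains $1$, and at most one of the three pairs agrees. So the optimum is at least $-1$.

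Fractionally, let each $u_a$ be uniform on $X\setminus\{a\}$, let $(u_b,u_c)$ be $(a,a)$ or $(c,b)$ with probability $1/2$ each, and let every connector take a cheapest common neighbour. This costs $-3/2$.

The gap survives if the zero weights are made slightly positive. Scale the weights to integers and replace each vertex of weight $w$ by $w$ vertices of weight $1$ with the same neighbours. The replacement does not change the optimum, because all copies can take the cheapest of their images, and the fractional assignment carries over. The resulting graph is bipartite, so by folding it onto an edge we can send any of its vertices to any vertex of $H$. By Corollary \ref{gap} its covers form an NP-hard class. A cover is a multigraph in which all vertices have the same cost function $kr$, and parallel edges can be discarded. \qed
\end{proof}

\section{Directions for further work}
Theorem \ref{main} has three limitations, and each suggests a problem.

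1. The bounds on domain size and arity are used only for the running time of rule (2) in Lemma \ref{algorithm}. Does the dichotomy hold without them when infinite costs are allowed?

2. We require closure under multiples as well as lifts. Classes closed only under lifts include those in which every variable occurs twice, where matching algorithms appear. Which tractable classes arise in this way, and how large must the multiple $k$ in Theorem \ref{hard} be?

3. For which tractable classes closed under covers can an optimal assignment also be found in polynomial time? This question contains the search version of the promise $CSP$ \cite{bbko}.

\end{document}
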